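# On the Collapse of Upside-Down Reinforcement Learning Near Deterministic Kernels and Its Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Štrupl et al. (2025) showed that episodic Upside-Down Reinforcement Learning (eUDRL), a model of Goal-Conditioned Supervised Learning and Online Decision Transformers, is nearly optimal near deterministic transition kernels. Their neighborhoods depend on the number of iterations or on the probability of the rarest task. We show that such a dependence is unavoidable and determine its order. For every $\delta\in(0,1)$ we construct an environment with horizon 6, noise $\delta$, one start state and $O(\delta^{-5})$ equally likely, reachable goals. One iteration from the uniform policy reaches every goal with probability at least $1-5\delta$. Further iterations permanently reduce this probability to at most $3\delta$ for every goal, even if a replay buffer keeps all past data. We then determine, up to absolute constants, the largest optimality gap after $n$ iterations from a good initial policy, with $K$ tasks and horizon $N$. Until it saturates, the gap is $N^2\delta\min\{n,K\}$ when all segments are relabeled and $N\delta\min\{n,K\}$ when only trailing segments are. For trailing segments and policies that see the whole history it is $N\delta\min\{\log n,K\}$.

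## 1 Introduction

A supervised learner is told the correct outputs, while a reinforcement learner has to discover them. Upside-Down Reinforcement Learning (Schmidhuber, 2019; Srivastava et al., 2019), Goal-Conditioned Supervised Learning (GCSL; Ghosh et al., 2021) and Online Decision Transformers (ODT; Zheng et al., 2022) bridge this difference with hindsight. The agent labels its own trajectories with the outcomes they achieved, imitates them, and repeats. In a stochastic environment it also imitates luck, so these methods are best justified when the environment is nearly deterministic.

Štrupl et al. (2025) made this justification rigorous for a common recursion, eUDRL. They proved that the goal-reaching objective is continuous at deterministic kernels after any finite number of iterations. They also gave asymptotic estimates in two special cases and for a regularized recursion. Their finite-iteration result leaves open how the admissible noise depends on the iteration, as they point out in their Section 6.4. Their asymptotic estimates require noise far below the probability of the rarest task, and they ask in their Section 7.1.4 for estimates that remain useful for realistic noise levels and problem sizes.

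Two questions therefore arise. *1)* Can a small amount of noise ruin eUDRL merely because there are many goals? *2)* How much can be lost in $n$ iterations?

The answer to the first question is yes. In the environment of Theorem 6, eUDRL learns every goal in one iteration and then forgets all of them. The noise is too weak to damage many goals at once. However, learning directs it at a few goals at a time, and a goal that has been lost does not recover. Hence no useful asymptotic guarantee depends on the noise and the horizon alone.

Theorems 12 and 19 answer the second question. With horizon $N$, noise $\delta$ per step, $K$ tasks and a good initial policy, the worst optimality gap after $n$ iterations is as follows.

| Policy and relabeled data | Gap, up to absolute constants |
|---|---|
| Markov, all segments | $\min\{1,\ N^2\delta n,\ N^2\delta K\}$ |
| Markov, trailing segments | $\min\{1,\ N\delta n,\ N\delta K\}$ |
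| Full context, trailing segments | $\min\{1,\ N\delta\log n,\ N\delta K\}$ |

At a fixed horizon, a Markov policy can thus lose a constant fraction of its performance in $O(1/\delta)$ iterations. With full context this takes $e^{\Omega(1/\delta)}$ iterations. Like Štrupl et al. (2025), we work with finite environments, tabular policies and exact expectations.

### 1.1 Outline

Section 2 defines the recursion. Section 3 constructs the collapse. Sections 4 and 5 determine the worst-case gap for Markov policies and for policies with full context. Section 6 discusses related work and Section 7 concludes.

## 2 Background

### 2.1 Command Extensions and Noise

A *Command Extension* (CE) consists of finite sets $\mathcal S,\mathcal A,\mathcal G$ of states, actions and goals, a kernel $\lambda$, a goal map $\rho:\mathcal S\to\mathcal G$, and a distribution $\bar\mu$ on triples $(s,h,g)$ with $1\le h\le N$. We call the triples in the support of $\bar\mu$ *tasks*.

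An episode draws a task $(S_0,H_0,g)$ and runs for $H_0$ steps, with $A_t\sim\pi(\cdot\mid S_t,H_0-t,g)$ and $S_{t+1}\sim\lambda(\cdot\mid S_t,A_t)$. It is *successful* if $\rho(S_{H_0})=g$. The value $V^\pi(s,h,g)$ is the probability of success, and the goal-reaching objective is $J^\pi=\sum\bar\mu V^\pi$. For a sequence of policies we write $V_n=V^{\pi_n}$ and call
$$\Delta_n=\max_\pi J^\pi-J^{\pi_n}$$
the *gap*.

The CE has *noise at most $\delta$* if there is a map $F$ with $\lambda(F(s,a)\mid s,a)\ge1-\delta$ for all $s,a$. In the norm of Štrupl et al. (2025), $\lambda$ is then within $2\delta$ of the deterministic kernel given by $F$. A transition that does not follow $F$ is a *slip*. Let $W^\pi$ be the value under the deterministic kernel, and let $W_n=W^{\pi_n}$. Coupling the two processes until the first slip gives $|V^\pi-W^\pi|\le N\delta$.

A task is *reachable* if $W^\pi=1$ there for some $\pi$. Otherwise $W^\pi=0$ there for all $\pi$. Writing $\mathcal R$ for the set of reachable tasks, we obtain
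$$\Delta_n\le N\delta+\sum_{\mathcal R}\bar\mu(1-V_n)\le2N\delta+\sum_{\mathcal R}\bar\mu(1-W_n).\tag{2.1}$$

### 2.2 The eUDRL Recursion

A segment of an episode is given by its first and last time $(t,k)$. The space $\mathrm{Seg}$ of all segments uses $I=\{(t,k):0\le t<k\le H_0\}$. The space $\mathrm{Seg}^{\rm trail}$ of trailing segments, used by ODT, restricts $I$ to $k=H_0$. The *data* generated by $\pi$ are
$$m^\pi(s,h,g,a)=\mathbb E_\pi\sum_{(t,k)\in I}\mathbf 1\{S_t=s,\ k-t=h,\ \rho(S_k)=g,\ A_t=a\}.$$
Given *replay weights* $\eta_n\in(0,1]$ with $\eta_0=1$, put
$$D_0=m^{\pi_0},\qquad D_n=(1-\eta_n)D_{n-1}+\eta_nm^{\pi_n},\qquad \pi_{n+1}(a\mid s,h,g)\propto D_n(s,h,g,a).$$
Where there are no data the policy is uniform. The choice $\eta_n\equiv1$ is the recursion of Štrupl et al. (2025). The choice $\eta_n=1/(n+1)$ keeps all past data with equal weight.

The following lemma repeats an argument from Section 4 of Štrupl et al. (2025).

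**Lemma 1** (Stability of supports). *Let $\pi_0>0$, and let $(s,h,g)$ with $h\ge1$ be visited by a successful episode that has positive probability under $\pi_0$. Then every $D_n$ has data at $(s,h,g)$. For $n\ge1$, the distribution $\pi_n(\cdot\mid s,h,g)$ vanishes on every action after which success is impossible under $\lambda$.*

*Proof.* If the episode has positive probability under $\pi_n$, each of its steps contributes a trailing segment to $D_n$ under the episode's own goal. The episode then has positive probability under $\pi_{n+1}$, and the first claim follows by induction. An action after which success is impossible never contributes data. ∎

## 3 The Collapse of eUDRL Near Deterministic Kernels

In the following environment each goal is guarded by two consecutive decisions, taken at states that we call *sites*. Episodes of other tasks pass through these sites, gamble, and sometimes hit the goal by luck. A thin stream of such episodes does little harm to a goal that is being reached. It does keep a lost goal from recovering, because recovery needs two correct decisions in a row. A thick stream destroys the goal, and eUDRL itself moves a thick stream across the sites.

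**Example 2** (Collapse). Fix $\delta\in(0,1)$. Let $K$ be the least power of two with $K\ge2^{23}\delta^{-5}$, and put
$$\ell=2^{-9}\delta^2,\qquad X=\{1,2\}\times\{0,\dots,K-1\},\qquad \beta_i=\ell(1+i/K^2)\in[\ell,2\ell].$$
An action has three components: an index in $X$, a string $\omega\in\{0,1\}^{K-1}$, and a choice between *go* and *gamble*. Each state reads at most one component, so we sum data and policies over the others. In the table, $x=(k,i)$ ranges over $X$.

| Time | State | Successor |
|---|---|---|
| 0 | start $o$ | selector with probability $1-\delta$; each board $b_1,b_2$ with probability $\delta/4$; each site $u_x,v_x$ with probability $\delta/(8K)$ |
| 1 | selector | $u_x$, for the chosen index $x$ |
| 1 | board $b_k$ | $u_{(k,i)}$, where $i$ is the number of ones in $\omega$ |
| 2 | site $u_x$ | *go:* $v_x$. *Gamble:* $g_x$ with probability $\delta/2$, exit with probability $\beta_i$, otherwise $\bot$ |
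| 3 | site $v_x$ | *go:* $g_x$. *Gamble:* $g_x$ with probability $\ell$, lock with probability $\beta_i$, otherwise $\bot$ |
| 4 | lock | exit if the chosen index is $(1,0)$, otherwise $\bot$ |
| 5 | exit | $g_x$, for the chosen index $x$ |
| 6 | $g_x$, $\bot$ | absorbing |

A transition that skips time steps passes through private delay states that ignore the action. The map $F$ sends $o$ to the selector and each gamble toward $\bot$, so the noise is at most $\delta$.

The goal map is the identity. Let $C=\{(k,i)\in X:i\ge K/2\}$. For each of the $K$ indices $x\in C$, *task $x$* is $(o,6,g_x)$ and has probability $1/K$. A segment that ends in $g_x$ is trailing, so both segment spaces give the same policies for these goals. The remaining horizon is determined by the state, and we omit it.

### 3.1 Preliminary Lemmata

**Lemma 3** (Behavior at the sites of other goals). *In Example 2 let $\pi_0$ be uniform, $n\ge1$, $y\in C$ and $x=(k,i)\ne y$. Under $\pi_n$ the following holds.*

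1. *Task $y$ gambles at $v_x$, opens the lock, and chooses $y$ at the exit.*
2. *From $u_x$, task $y$ reaches $g_y$ with probability $\beta_i$, and no other task reaches $g_y$.*
3. *At $u_x$, the odds of go against gamble for task $y$ are $1/(4K)$.*

*Proof.* Point 1 follows from Lemma 1. It implies point 2 for either choice at $u_x$.

Under the uniform policy, $g_y$ is reached with probability $\beta_i/(2K)$ after a gamble at $u_x$, and with probability $\frac12\beta_i/(2K)^2$ after go. The odds under $\pi_1$ are therefore $1/(4K)$. Since point 2 holds for either choice, all later data at $(u_x,g_y)$ are proportional to the current policy. The odds never change again. ∎

The *weight* of a set of iterations is the sum of $\eta_n$ over that set.

**Lemma 4** (The moving stream). *In Example 2 let $\pi_0$ be uniform, $\sum_n\eta_n=\infty$ and $x\in C$. There is an interval $[n_0,n_1]$ of weight at least $K/5$, with $n_0\ge1$ and $\eta_0+\dots+\eta_{n_1}<K^3$, on which*
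$$\mathbb P_{\pi_n}(\text{the task is not }x\text{ and the episode visits }u_x)\ge\frac{\delta}{32\sqrt K}.$$

*Proof.* Let $x=(k,i^*)$, and let $y$ be one of the $K/2$ tasks whose first coordinate is not $k$. Write $D_n(\omega)$ for the data at $(b_k,g_y)$ and $|\omega|$ for the number of ones in $\omega$.

*The recursion on the board.* By Lemma 3 and its proof,
$$D_0(\omega)=\frac\delta4\,2^{1-K}\,\frac{\beta_{|\omega|}}{4K}\Big(1+\frac1{4K}\Big),\qquad m^{\pi_n}(\omega)=\frac\delta{4K}\,\pi_n(\omega)\,\beta_{|\omega|}\quad(n\ge1).$$
Hence $d_n=\frac{4K}{\delta\ell}\sum_\omega D_n(\omega)$ lies in $[1/4,2]$, and
$$D_n(\omega)=D_{n-1}(\omega)\Big(1-\eta_n+\eta_n\frac{1+|\omega|/K^2}{d_{n-1}}\Big).$$
It follows that the law of $|\omega|$ under $\pi_n$ is
$$w_n(i)\propto\binom{K-1}{i}\prod_{j<n}(1+c_ji),\qquad \frac{\eta_j}{2K^2}\le c_j\le\frac{4\eta_j}{K^2},$$
where $c_0=K^{-2}$ and $c_j=\eta_jK^{-2}/((1-\eta_j)d_{j-1}+\eta_j)$. This law is the same for all $K/2$ tasks $y$.

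*The motion of the mode.* For $1\le i\le K-1$ put
$$\varphi_n(i)=\log\frac{w_n(i)}{w_n(i-1)}=\log\frac{K-i}{i}+\sum_{j<n}\log\Big(1+\frac{c_j}{1+c_j(i-1)}\Big).$$
The $j$th summand decreases in $i$ and lies in $[c_j/2,c_j]$. In particular, for $i<K-1$,
$$\varphi_n(i)-\varphi_n(i+1)\ge\log\frac{i+1}i\ge\frac1K.\tag{3.1}$$
We have $-\log K\le\varphi_0(i^*)\le0$. So there is a first $n_0\ge1$ with $\varphi_{n_0}(i^*)>0$, and $\sum_{j<n_0}\eta_j\le4K^2\log K+1$. Let $n_1$ be the first index for which $[n_0,n_1]$ has weight at least $K/5$. The total weight up to $n_1$ is below $K^3$. For $n\in[n_0,n_1]$,
$$0<\varphi_n(i^*)\le\frac{4(1+K/5)}{K^2}\le\frac1K.$$

*The mass of the mode.* Together with (3.1), the last display gives $w_n(i^*\pm j)\le w_n(i^*)e^{-j(j-1)/(2K)}$ for $j\ge1$. Summing yields
$$1\le w_n(i^*)\big(3+\sqrt{2\pi K}\big)\le4\sqrt K\,w_n(i^*).$$
The tasks $y$ have total probability $1/2$, and each enters $b_k$ with probability $\delta/4$. The claim follows. ∎

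Now fix $x\in C$. Let $p_n$ and $q_n$ be the probabilities that task $x$ chooses go at $u_x$ and at $v_x$. For the goal $g_x$, let $P_n,\bar P_n$ be the entries of $D_n$ for go and gamble at $u_x$, and let $Q_n,\bar Q_n$ be those at $v_x$. Put
$$U_n=\max\{0,\ P_n-\bar P_n/(4K)\}.$$
All these numbers lie in $[0,1]$.

**Lemma 5** (The trap). *In Example 2 with uniform $\pi_0$, the following holds for all $n\ge1$.*

1. *If $\bar P_{n-1}\ge\delta^2/(256\sqrt K)$ or $q_n\le\ell$, then $U_n-K^{-2}\le(1-\eta_n/2)(U_{n-1}-K^{-2})$.*
2. *If $U_{n-1}\le2K^{-2}$, then $Q_n\le(1-\eta_n/2)Q_{n-1}$.*
3. *If $Q_{n-1}\le K^{-2}$, then $q_n\le\ell$.*

*Proof.* In every iteration, slips from $o$ bring other tasks to each of the two sites with total probability at least $\delta/(16K)$. These tasks gamble there with probability at least $1/2$. Hence, for all $n\ge0$,
$$\bar P_n\ge\frac{\delta^2}{64K},\qquad\bar Q_n\ge\frac{\delta\ell}{32K}.\tag{3.2}$$
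The recursion also gives
$$p_n\le\frac{U_{n-1}}{\bar P_{n-1}}+\frac1{4K},\qquad q_n\le\frac{Q_{n-1}}{\bar Q_{n-1}}.\tag{3.3}$$

*1.* Task $x$ contributes at most $p_n(q_n+3\ell)/K$ to the new data for go at $u_x$. By Lemma 3 and $\ell\le\delta/2$, the other tasks contribute to go at most $1/(4K)$ times what they contribute to gamble. With (3.3) and $q_n+3\ell\le2$ we obtain
$$U_n\le(1-\eta_n)U_{n-1}+\eta_n\frac{q_n+3\ell}{K\bar P_{n-1}}\,U_{n-1}+\frac{\eta_n}{2K^2}.$$
The fraction in the middle term is at most $512/(\delta^2\sqrt K)\le1/2$ under the first hypothesis. Under the second it is at most $256\ell/\delta^2=1/2$, by (3.2).

*2.* Only task $x$ chooses go at $v_x$. It arrives there with probability at most $p_n+1/K$, which is at most $2^8/(\delta^2K)$ by (3.2) and (3.3). The new data for go are therefore at most
$$\frac{2^8}{\delta^2K^2}\,q_n\le\frac{2^{13}}{\delta^3\ell K}\,Q_{n-1}\le\frac12Q_{n-1}.$$

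*3.* By (3.2) and (3.3), $q_n\le32/(\delta\ell K)\le\ell$. ∎

### 3.2 The Main Theorem

**Theorem 6** (Every goal is learned and then forgotten). *For every $\delta\in(0,1)$ there is a CE with horizon 6, noise at most $\delta$, one start state, the identity goal map and $K<2^{24}\delta^{-5}$ equally likely, reachable goals, with the following property. Run eUDRL from the uniform policy on $\mathrm{Seg}$ or $\mathrm{Seg}^{\rm trail}$, with any replay weights such that $\sum_n\eta_n=\infty$. Then for every task:*

1. *$V_1\ge1-5\delta$.*
2. *$V_n\le3\delta$ whenever $\eta_0+\dots+\eta_{n-1}\ge K^3$. Without replay, this holds for all $n\ge K^3$.*

*Proof.* Take Example 2 and fix $x\in C$.

*1.* Since $\pi_0$ is uniform, $\pi_1$ weights each action by the probability that the uniform policy reaches $g_x$ after it. At the selector this weight is at least $1/4$ for the index $x$, and at most $2\ell$ for all other indices together. At $u_x$ it is at least $1/2$ for go and at most $\delta$ for gamble. At $v_x$ it is $1$ for go and at most $\delta$ for gamble. Including the slip at $o$, the failure probability is at most $\delta+8\ell+2\delta+\delta\le5\delta$.

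*2.* Split the interval of Lemma 4 into three consecutive parts of weights at least $1$, $4\log K$ and $4\log K$. This is possible because $\eta_n\le1$ and $K/5\ge8\log K+4$.

Throughout the interval, the new data for gamble at $(u_x,g_x)$ are at least $\delta^2/(128\sqrt K)$. From the end of the first part until $n_1$, we therefore have
$$\bar P_n\ge(1-e^{-1})\frac{\delta^2}{128\sqrt K}\ge\frac{\delta^2}{256\sqrt K}.$$
Over each of the other two parts, $\prod(1-\eta_n/2)\le K^{-2}$. Point 1 of Lemma 5 thus gives $U_n\le2K^{-2}$ from the end of the second part until $n_1$. Point 2 then gives $Q_{n_1}\le K^{-2}$.

The two inequalities $U_n\le2K^{-2}$ and $Q_n\le K^{-2}$ persist for all $n\ge n_1$. Indeed, if they hold at $n-1$, then point 3 gives $q_n\le\ell$, and points 1 and 2 give them at $n$. So $q_n\le\ell$ for all $n>n_1$.

An episode can slip only at $o$ and in at most one gamble. Without a slip it reaches $g_x$ only by choosing go at $v_x$. Hence $V_n\le2\delta+\ell\le3\delta$. ∎

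The environment grows as $\delta$ decreases, so the theorem is consistent with continuity at each fixed deterministic kernel. We have not optimized the exponent 5.

### 3.3 Extending the Result to Two Actions

Example 2 has exponentially many actions. They can be traded for a longer horizon.

**Corollary 7** (Collapse in an environment of polynomial size). *The conclusions of Theorem 6 also hold in a CE with two actions, $O(K^2)$ states and horizon $O(K)$. Under every policy, an episode of this CE contains a slip with probability at most $2\delta$.*

*Proof.* Replace the selector, the lock and the exit by noise-free binary trees of depth $\log_2(2K)$. Replace each board by $K-1$ noise-free binary steps whose state records the number of steps and the number of ones so far. Adjust the delays accordingly.

In a tree, the fitted policy draws each leaf in proportion to its data, as before. On a board, we only used the behavior of the tasks $y$ in Lemma 4. By induction on $n$, their data on strings depend on $|\omega|$ alone. For such a measure, the law of the next bit depends on the past only through the number of steps and ones. The fitted Markov policy therefore reproduces the normalized measure, and all the formulas above are unchanged. ∎

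## 4 The Worst-Case Gap of eUDRL for Markov Policies

From now on $\eta_n\equiv1$, except in Remark 15. Put
$$\varepsilon=N^2\delta\ \text{ on }\mathrm{Seg},\qquad\varepsilon=N\delta\ \text{ on }\mathrm{Seg}^{\rm trail}.$$
To separate forgetting from poor exploration, we start from a policy that is already competent.

**Definition 8** (Warm start and worst-case gap). A *warm start* is a policy $\pi_0>0$ with $V_0\ge1/2$ on all reachable tasks. The *worst-case gap* $\Gamma(N,\delta,K,n)$ is the supremum of $\Delta_n$ over all warm starts and all CEs with horizon at most $N$, noise at most $\delta$ and at most $K$ tasks.

### 4.1 Preliminary Lemmata

The first lemma says that all tasks share one noise budget. It is an averaged counterpart of the one-step bound of Brandfonbrener et al. (2022), proved by the telescoping familiar from Kakade and Langford (2002).

**Lemma 9** (The noise budget). *For all $n\ge0$, we have $\sum\bar\mu V_n(1-W_{n+1})\le\varepsilon$, and hence $\sum\bar\mu V_n(1-V_{n+1})\le2\varepsilon$.*

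*Proof.* Let $\psi=1-W_{n+1}$, with $\psi(s,0,g)=\mathbf 1\{\rho(s)\ne g\}$. Then
$$\psi(s,h,g)=\sum_a\pi_{n+1}(a\mid s,h,g)\,\psi(F(s,a),h-1,g).$$
Multiply by the total data at $(s,h,g)$ and sum over $(s,h,g)$. With expectations under $\pi_n$, this gives
$$\begin{aligned}\mathbb E\sum_I\psi(S_t,k-t,\rho(S_k))&=\mathbb E\sum_I\psi(F(S_t,A_t),k-t-1,\rho(S_k))\\&\le\mathbb E\sum_I\psi(S_{t+1},k-t-1,\rho(S_k))+\varepsilon.\end{aligned}$$
The inequality holds because $0\le\psi\le1$, each step slips with probability at most $\delta$, and $|I|\delta\le\varepsilon$. For each $k$ the sums telescope in $t$, and $\psi(S_k,0,\rho(S_k))=0$. Keeping only $k=H_0$ leaves $\mathbb E\,\psi(S_0,H_0,\rho(S_{H_0}))\le\varepsilon$. Restricting to successful episodes proves the first claim. The second follows from $|V_{n+1}-W_{n+1}|\le\varepsilon$. ∎

The next example spends a constant fraction of the budget on a new task in every iteration.

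**Example 10** (Linear loss). Let $N\ge3$, $\varepsilon\le1/8$ and $1\le M\le1/\varepsilon$. Put $h=\lceil N/2\rceil$ and $\alpha=2^{-16}\varepsilon$. The actions are *go*, *wait* and $1,\dots,M$. For $k\in\{1,2\}$ and $1\le i\le M$, there are routers $r_k$ and sites $s_{k,i}$. There are also a corridor and absorbing states $G,Z_1,Z_2,\bot$. The transitions are as follows.

- At $r_k$, action $i$ leads to $s_{k,i}$.
- Go leads from $s_{1,i}$ to $s_{2,i}$ and then along the corridor, reaching $G$ after exactly $h$ steps in total.
- Wait at $s_{k,i}$ stays there with probability $1-\delta$. It slips to $G$ with probability $\delta/2$, to $Z_k$ with probability $4^{i-M}\delta/2$, and otherwise to $\bot$.
- At non-absorbing states, all other actions lead to $\bot$.

The goal map is the identity. There are $3M+2$ tasks:

- the *victims* $(s_{1,i},h,G)$, each of probability $\alpha$;
- the *residents* $(s_{k,i},N,s_{k,i})$, each of probability $1/(8M)$;
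- the two unreachable *drivers* $(r_k,N,Z_k)$, which share the rest equally and so have probability at least $1/4$ each.

With probability $1-1/(8N)$, the policy $\pi_0$ acts as follows. At a router it picks $i$ with probability proportional to $2^{-i^2}$. Elsewhere it goes if the goal is $G$ and waits otherwise. The remaining probability is spread evenly over the other actions. Victims and residents have $V_0\ge3/4$, so this is a warm start.

**Lemma 11** (One victim per iteration). *In Example 10, $\Delta_n\ge\frac\alpha2\min\{n-1,M\}$ for all $n\ge1$.*

*Proof.* Let $n\ge1$.

*The traffic at a site.* By Lemma 1, residents and drivers always wait at the sites. In every iteration, including the zeroth, a driver that picks $i$ succeeds with probability $4^i$ times a factor independent of $i$. So under $\pi_n$ it picks $i$ with probability proportional to $2^{-i^2}4^{in}$, that is, to $2^{-(n-i)^2}$. For every real $t$,
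$$\sum_{i\in\mathbb Z}2^{-(t-i)^2}\le1+\int_{\mathbb R}2^{-z^2}dz<3.2.$$
Thus at iteration $n=i+j$, with $j\ge0$, each of $s_{1,i},s_{2,i}$ receives waiting episodes of total probability at least
$$\tau_j=\frac1{8M}+\frac{2^{-j^2}}{16}.\tag{4.1}$$

*The data for wait.* Let $h'\in\{h-1,h\}$, so that $h'\ge N/4$, and let $1\le t\le N-h'$. A waiting episode is at its site at time $t$ and in $G$ at time $t+h'$ with probability at least
$$h'\,\frac\delta2\,(1-\delta)^N\ge\frac{N\delta}{10}.$$
The space $\mathrm{Seg}^{\rm trail}$ counts $t=N-h'$. The space $\mathrm{Seg}$ counts all these $t$, and there are at least $N/3$ of them. In both cases the data for wait at $(s_{k,i},h',G)$ are at least $\varepsilon\tau_j/30$.

*The data for go.* Let
$$p_n=\pi_n(\text{go}\mid s_{1,i},h,G),\qquad q_n=\pi_n(\text{go}\mid s_{2,i},h-1,G).$$
Only victim $i$ chooses go at these sites. Its horizon is $h$, so it contributes to these two entries only at times $0$ and $1$, respectively. The data for go are therefore at most $\alpha p_n(q_n+\varepsilon)$ and $\alpha p_nq_n$. With $y_j=\max\{p_{i+j},q_{i+j}\}$ we obtain
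$$y_{j+1}\le\frac{30\alpha\,y_j(y_j+\varepsilon)}{\varepsilon\tau_j}.$$

*Induction.* We claim that $y_j\le\max\{\varepsilon,4^{-j^2}\}$. This is trivial for $j=0$. If $y_j\le\varepsilon$, the first term of (4.1) gives $y_{j+1}\le480M\alpha y_j\le\varepsilon$. If $\varepsilon<y_j\le4^{-j^2}$, the second term gives
$$y_{j+1}\le960\cdot2^{-16}\,2^{j^2}y_j^2\le2^{-6-3j^2}\le4^{-(j+1)^2},$$
where the last step is equivalent to $(j-2)^2\ge0$.

For all $n>i$, victim $i$ thus has $V_n\le p_nq_n+N\delta\le1/16+1/8<1/2$. Its optimal value is $1$. Since one policy is optimal for all tasks simultaneously, the lemma follows. ∎

### 4.2 The Main Theorem

**Theorem 12** (The worst-case gap for Markov policies). *There is an absolute constant $c>0$ such that, on $\mathrm{Seg}$ and on $\mathrm{Seg}^{\rm trail}$, for all $N\ge3$, $K\ge5$, $n\ge2$ and $\delta\in(0,1)$,*
$$c\min\{1,\varepsilon n,\varepsilon K\}\le\Gamma(N,\delta,K,n)\le9\min\{1,\varepsilon n,\varepsilon K\}.$$

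*Proof.* *Lower bound.* If $\varepsilon\le1/8$, apply Lemma 11 with $M=\min\{\lfloor(K-2)/3\rfloor,\lfloor1/\varepsilon\rfloor\}$. Then $\min\{n-1,M\}\ge\frac17\min\{n,K,1/\varepsilon\}$. If $\varepsilon>1/8$, first decrease $\delta$ until $\varepsilon=1/8$. The resulting gap is at least an absolute constant.

*Upper bound in $n$.* Let $L_n=\sum_{\mathcal R}\bar\mu(1-V_n)$. Lemma 9 and the warm start give $L_1\le4\varepsilon$. Since
$$1-V_{n+1}\le(1-V_n)+V_n(1-V_{n+1}),$$
the lemma also gives $L_{n+1}\le L_n+2\varepsilon$. By (2.1), $\Delta_n\le(2n+3)\varepsilon$.

*Upper bound in $K$.* Call a reachable task *heavy* if $\bar\mu\ge8\varepsilon$. If a heavy task has $V_n\ge1/2$, then Lemma 9 gives $1-V_{n+1}\le4\varepsilon/\bar\mu\le1/2$. So heavy tasks always have value at least $1/2$, and by the same lemma they contribute at most $4\varepsilon$ in total to $L_n$ for $n\ge1$. Every other reachable task contributes less than $8\varepsilon$. Hence $L_n\le8\varepsilon K$ and $\Delta_n\le9\varepsilon K$. ∎

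Consequently, the largest noise that guarantees a small gap $\gamma$ after $n$ iterations in every CE has order $\gamma/(N^2n)$ on $\mathrm{Seg}$ and $\gamma/(Nn)$ on $\mathrm{Seg}^{\rm trail}$.

**Remark 13** (Fixed horizon and reachable tasks). Giving each victim a private prefix of $N-h$ delay states changes no data at the sites. The lower bound therefore also holds with a fixed horizon, as used by GCSL and ODT.

The bound $c\min\{1,\varepsilon K\}$ also holds for all sufficiently large $n$ when every task is reachable. To see this, redirect the slips into $Z_k$ to $\bot$, set $\rho(s_{k,i})=Z_k$, and give the residents these goals. Let action $i$ at $r_k$ reach $s_{k,i}$ with probability $4^{(i-M)/R}$, and $\bot$ otherwise, where the integer $R$ satisfies $4^{-M/R}\ge1-\delta$. The policy $\pi_0$ is still a warm start. The drivers now pick $i$ with probability proportional to $2^{-(n/R-i)^2}$. Thus (4.1) holds at iteration $n=Ri+j$, and the rest of the proof is unchanged.

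### 4.3 Estimating the Radius of Stability

Let $\mu_{\min}$ be the probability of the rarest task.

**Corollary 14** (The radius of stability). *Let $N\ge3$ and $\varepsilon\le1/8$.*

1. *If $\mu_{\min}\ge8\varepsilon$, then $\Delta_n\le5\varepsilon$ for every warm start and all $n\ge1$.*
2. *There are a CE with $\mu_{\min}=2^{-16}\varepsilon$ and a warm start such that $\Delta_n\ge2^{-18}$ for all $n>1/\varepsilon$.*

*Proof.* In point 1 all reachable tasks are heavy, so $L_n\le4\varepsilon$. Point 2 is Lemma 11 with $M=\lfloor1/\varepsilon\rfloor$. ∎

The worst asymptotic gap thus rises from $O(\varepsilon)$ to a constant while $\mu_{\min}$ changes by only a constant factor. Section 7.2 of Štrupl et al. (2025) assumes unique optimal actions on critical states and requires $\delta=O(\mu_{\min}/N^4)$. Example 10 satisfies their assumption, since each reachable task has exactly one successful action sequence without slips. For warm starts, their radius can therefore be enlarged to order $\mu_{\min}/N^2$ on $\mathrm{Seg}$ and $\mu_{\min}/N$ on $\mathrm{Seg}^{\rm trail}$, and no further.

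**Remark 15** (A fixed share of good data). The proof of Lemma 9 applies to any mixture of episode laws. Suppose a share $\theta$ of $D_n$ comes from a policy with value at least $1/2$ on all reachable tasks. Then $\frac\theta2\sum_{\mathcal R}\bar\mu(1-W_{n+1})\le\varepsilon$, so $\Delta_{n+1}\le4\varepsilon/\theta$. Reserving a fixed share of the buffer for such data gives a bound independent of $n$ and $K$. By Theorem 6, keeping all data does not.

## 5 The Worst-Case Gap of eUDRL with Full Context

We now let the policy see the entire history $(S_0,A_0,\dots,S_t)$, including past actions, as a Decision Transformer with unlimited context does (Chen et al., 2021). Formally, we run eUDRL on $\mathrm{Seg}^{\rm trail}$ in the CE whose states are histories. Here $\varepsilon=N\delta$, and $\Gamma^{\rm full}$ denotes the corresponding worst-case gap.

### 5.1 Preliminary Lemmata

Štrupl et al. (2025, Section 7.1) compare eUDRL with the map $x\mapsto x/(x+\gamma)$. With full context this comparison holds for the value of every reachable task, with a parameter $\gamma$ that varies in time and is small on average over tasks.

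**Lemma 16** (Comparison with a scalar map). *Let $\varepsilon\le1/2$ and $\pi_0>0$. There are functions $\gamma_n\ge0$ on $\mathcal R$ such that*
$$W_{n+1}\ge\frac{W_n}{W_n+\gamma_n}>0\quad\text{on }\mathcal R,\qquad\sum_{\mathcal R}\bar\mu\gamma_n\le2\varepsilon.$$

*Proof.* Fix $(s,h,g)\in\mathcal R$. We have $W_0>0$ there, and we may assume inductively that $W_n>0$. Consider the event $E=\{S_0=s,\ H_0=h,\ \rho(S_h)=g\}$ under $\pi_n$.

For this task, $\pi_{n+1}$ is the conditional law of the action given the history and $E$. The conditional probability of a path given $E$ is the product of these action probabilities and of conditional transition probabilities, each at most $1$. Summing over successful paths without slips gives
$$W_{n+1}\ge\mathbb P(\text{no slip}\mid E).$$
Moreover, $\mathbb P(E,\text{no slip})\ge\bar\mu W_n(1-\delta)^N\ge\bar\mu W_n/2$. So the first inequality holds with $\gamma_n=2\,\mathbb P(E,\text{some slip})/\bar\mu$. The events $E$ of different tasks are disjoint, which gives the second. ∎

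This comparison rules out the trap of Section 3: a task recovers once $\gamma_n$ stays small. The following example instead depresses each task so deeply that it has not recovered by iteration $n$.

**Example 17** (Logarithmic loss). Let $N\ge3$, $\varepsilon\le1/8$, $n\ge2$ and $1\le M\le\min\{1/\varepsilon,\lceil\log_2n\rceil\}$. There are a start state $o$ and absorbing states $g_0,\dots,g_{M-1},z,\bot$. The goal map is the identity.

At $o$, action $a_i$ leads to $g_i$. Action $a_i'$ enters a corridor of $N-2$ further steps, each of which ignores the action and slips to $g_i$ with probability $\delta$. The corridor ends at a gate. From the gate every action leads to $\bot$, with two exceptions. Action $a_0$ slips to $z$ with probability $\delta\exp(2^{-i}-1)$, and action $a_0'$ slips to $g_i$ with probability $\delta$.

Each task $(o,N,g_i)$ has probability $\alpha=\varepsilon/240$. The unreachable task $(o,N,z)$ has the remaining probability, which exceeds $1/2$.

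The policy $\pi_0>0$ is uniform except at $o$. There, for every goal, it gives the actions $a_i'$ total probability $1/4$, in proportion to $2^{-i}\exp(-n2^{-i})$. For the goal $g_i$ it gives $a_i$ probability at least $1/2$. This is a warm start.

**Lemma 18** (One victim per time scale). *In Example 17, $\Delta_n\ge3\alpha M/8$.*

*Proof.* By Lemma 1, under $\pi_t$ with $t\ge1$ the task with goal $g_i$ uses only $a_i$ and $a_i'$ at $o$, and only $a_0'$ at the gate. The task with goal $z$ always enters a corridor and uses only $a_0$ at the gate. So for $t\ge1$ no other task reaches $z$, while for $t=0$ all tasks use the corridors alike.

Let $w_t(i)$ be the probability of $a_i'$ for the goal $z$. Each update multiplies it by $\exp(2^{-i})$, up to normalization. With $\xi_i=j2^{-i}$ we obtain, for $1\le j<n$,
$$w_{n-j}(i)=\frac{\xi_ie^{-\xi_i}}{\sum_{i'}\xi_{i'}e^{-\xi_{i'}}}\ge\frac{\xi_ie^{-\xi_i}}4.$$
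The denominator is at most $4$ because $\xi e^{-\xi}\le\min\{\xi,1/\xi\}$ and the $\xi_{i'}$ form a geometric sequence with ratio $1/2$.

Fix $i$, and let $x_t$ be the probability of $a_i$ for the goal $g_i$. For $t\ge1$, the data for $a_i$ under this goal equal $\alpha x_t$. The data for $a_i'$ are at least
$$\tfrac12w_t(i)\big(1-(1-\delta)^{N-2}\big)\ge\frac{\varepsilon w_t(i)}8.$$
Hence $1/x_{t+1}\ge1+30w_t(i)/x_t$. Put $k=2^i\le n-1$. For $j\le k$ we have $w_{n-j}(i)\ge j/(4ek)$, so
$$\frac1{x_n}\ge1+\Big(\frac{30}{4e}\Big)^k\frac{k!}{k^k}\ge1+\Big(\frac{30}{4e^2}\Big)^k\ge2.$$
Each of these $M$ tasks therefore has $V_n\le1/2+\varepsilon\le5/8$, while its optimal value is $1$. ∎

### 5.2 The Main Theorem

**Theorem 19** (The worst-case gap with full context).

1. *There are absolute constants $c,c'>0$ such that, for all $N\ge3$, $K\ge5$, $n\ge2$ and $\delta\in(0,1)$,*
$$c\min\{1,\varepsilon\log n,\varepsilon K\}\le\Gamma^{\rm full}(N,\delta,K,n)\le c'\min\{1,\varepsilon\log n,\varepsilon K\}.$$
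2. *For every CE, every $\pi_0>0$ and every $T\ge1$,*
$$\frac1T\sum_{n<T}\Delta_n\le4\varepsilon+\frac1T\sum_{\mathcal R}\bar\mu\log\frac1{W_0}.$$

*Proof.* *1.* For the lower bound, decrease $\delta$ if necessary so that $\varepsilon\le1/8$. Then apply Lemma 18 with $M=\min\{K-1,\lfloor1/\varepsilon\rfloor,\lceil\log_2n\rceil\}$. The upper bound in $K$ is Theorem 12 for the CE of histories.

For the upper bound in $n$ we may assume $\varepsilon\le1/4$, so that $W_0\ge1/4$ on $\mathcal R$. Lemma 16 reads $1/W_{t+1}\le1+\gamma_t/W_t$. Iterating it gives
$$1-W_n\le\frac1{W_n}-1\le4\sum_{k=1}^n\prod_{j=1}^k\gamma_{n-j}.$$
Put $B=\sum_{j=1}^n\gamma_{n-j}/j$. The arithmetic mean of $\gamma_{n-1},\dots,\gamma_{n-k}$ is at most $B$, so their product is at most $B^k$. Hence $1-W_n\le8B$ if $B\le1/2$, and the same bound is trivial otherwise. By Lemma 16, $\sum_{\mathcal R}\bar\mu B\le2\varepsilon(1+\log n)$. With (2.1) we obtain
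$$\Delta_n\le2\varepsilon+16\varepsilon(1+\log n).$$

*2.* The claim is trivial for $\varepsilon>1/2$. Otherwise Lemma 16 gives
$$\log W_{n+1}-\log W_n\ge-\log(W_n+\gamma_n)\ge1-W_n-\gamma_n.$$
Multiply by $\bar\mu$, sum over $\mathcal R$ and $n<T$, and use $W_T\le1$ and (2.1). ∎

In Example 2, eUDRL with full context therefore has a long-run average gap of at most $24\delta$. With Markov policies in the same environment, the gap is eventually at least $1-4\delta$.

## 6 Related Work

### 6.1 Learning from One's Own Data

When only one goal is commanded and trailing segments are used, eUDRL reduces to Reward-Weighted Regression, whose monotonicity goes back to Dayan and Hinton (1997). Russo (2026) identifies this update, called success conditioning, with a trust-region step and shows that it decreases the value at no state. Our moving streams are driven by this same multiplicative update. The tasks that produce them improve their own chances while corrupting the data of other tasks.

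For models trained on their own outputs, Gerstgrasser et al. (2024) show that accumulating all data keeps the error bounded in linear regression. Theorem 6 shows that accumulation does not protect hindsight relabeling, although it slows the collapse that we construct.

### 6.2 Hindsight in Stochastic Environments

That hindsight imitation credits actions for luck is known from Štrupl et al. (2022), Paster et al. (2022) and the works below. Our gambles are instances of this effect. Three works are particularly close to ours.

**Štrupl et al. (2025)** provide the framework and the questions. Their Section 7.2 bounds eUDRL from below by the map $x\mapsto x^{2N}/(x^{2N}+b)$, for which zero is an attracting fixed point. This suggested our pairs of sites, which realize a trap of that kind in the recursion itself. Their estimates coincide on $\mathrm{Seg}$ and $\mathrm{Seg}^{\rm trail}$, whereas Theorem 12 separates the two spaces by a factor $N$.

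**Brandfonbrener et al. (2022)** analyze one offline iteration. They bound its loss by a multiple of the noise divided by the probability of the target outcome in the data, and show that this dependence is tight. Our lower bounds concern data generated by the learner itself, whose coverage of every reachable task is good at first and is then destroyed by iteration.

**Eysenbach et al. (2022)** decompose the update into averaging over tasks and policy improvement. They show that the success probability of a task can decrease in every iteration. Their propositions do not relate the size of the loss to the noise. In Theorem 6 the noise is arbitrarily small, the loss is almost total, and it affects every task.

## 7 Conclusion

Nearness to a deterministic kernel does not by itself make eUDRL safe to iterate. With polynomially many goals, arbitrarily little noise can erase almost everything that the first iteration learned. The worst-case gap grows linearly in the number of iterations for Markov policies and logarithmically with full context, until it reaches a level set by the number of tasks. Early stopping, a fixed share of good data, and full context with averaging over iterations each give a guarantee that is independent of the number of goals.

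The lower bounds on the dependence on $n$ use specially chosen warm starts and unreachable tasks. Theorem 6 uses neither, and Remark 13 removes the unreachable tasks from the bound in $K$ for Markov policies. We have not determined the exact dependence on $n$ when all tasks are reachable. Our results also do not cover the regularized recursion or finite samples.
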